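# HAVING versus COUNT: The Privacy Cost of Iceberg and Top-$k$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The APEx system lets an analyst ask three questions about a workload of $L$ predicates: what their counts are, which counts exceed a threshold, and which $k$ counts are largest. The last two answers reveal less than the first. We ask how much privacy budget this can save when the threshold, or $k$, is arbitrary.

We show that, up to polylogarithmic factors, iceberg and top-$k$ queries cost as much as counting on the hardest *tie*, a sub-workload whose counts some dataset makes equal. For domains of polynomial size, we then determine every possible pair of costs. Iceberg cost $L^{a+o(1)}$ and counting cost $L^{b+o(1)}$ occur together if and only if $0\le a\le b\le\min\{1/2,\ 1/4+3a/4\}$. In particular, there are workloads on which every iceberg query has polylogarithmic cost while counting costs $\Omega(L^{1/4})$, and the exponent $1/4$ is optimal.

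## 1 Introduction

An analyst often needs only the names of the large groups in a dataset. Ge, He, Ilyas and Machanavajjhala [1] built this distinction into APEx. Their language applies a workload of possibly overlapping predicates in three ways: as a workload counting query (WCQ), as an iceberg counting query (ICQ) with a HAVING clause, or as a top-$k$ counting query (TCQ). The analyst states an error bound $\alpha$, and the system looks for the smallest privacy cost $\epsilon$ that meets it.

### 1.1 The Challenge and The Problem

Ge et al. observe in their case study that ICQ and TCQ tend to cost less than WCQ. However, two of their three iceberg mechanisms threshold noisy answers to the entire workload. The third, multi-poking, saves budget only on favorable data. Large worst-case savings are known when few predicates are selected [2, 3] or the threshold is small [4]. We ask whether the clause itself helps:

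> For a given workload, how much cheaper than counting can HAVING be, at every threshold and on every dataset?

With a separate threshold for each predicate, binary search would recover the counts from iceberg answers. So the question depends on two features of the APEx model: all predicates share one threshold, and a dataset cannot contain a negative number of records.

The closest results are the geometric characterizations of the cost of counting for each workload [5, 6, 7]. They do not determine the cost of a thresholded answer. Appendix B gives a fuller comparison.

### 1.2 Contributions and Solution Overview

- **A characterization.** A parameter $\tau(W)$, defined through ties, determines the cost of ICQ up to a factor polylogarithmic in $L$ and independent of the domain and dataset sizes (Theorem 4.1). TCQ is equivalent to ICQ (Theorem 4.2).
- **A limit.** Every workload that is hard to count contains a hard tie. Up to logarithmic factors, counting costs at most $L^{1/4}\tau^{3/4}/\alpha$ (Theorem 5.1).
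- **A separation.** A family of random workloads meets this limit (Theorem 6.1). At one end of the family, a polynomial-time mechanism answers every ICQ at cost $\operatorname{polylog}(L)/\alpha$, while counting costs $\Omega(L^{1/4}/\alpha)$.
- **The exact trade-off.** These results determine all achievable pairs of cost exponents on polynomial-size domains (Theorem 7.1).

### 1.3 Organization

Sections 2 and 3 give notation and define ties. Section 4 presents the mechanisms, Section 5 the limit, and Section 6 the separating workloads. Section 7 combines them, and Section 8 lists what remains open. Deferred proofs are in Appendix A.

## 2 Preliminaries and Background

A dataset is a histogram $x\in\mathbb N^N$ over $N$ domain cells. A workload is a nonzero matrix $W\in\{0,1\}^{L\times N}$ with $L\ge2$ rows $w_j$. We write $W_S$ for its restriction to rows $S$, and $W_{S,T}$ for the further restriction to columns $T$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log L$.

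**Definition 2.1 ($\epsilon$-Differential Privacy [8]).** A mechanism $\mathcal M$ has privacy cost $\epsilon$ if $\Pr[\mathcal M(x)\in O]\le e^{\epsilon\|x-x'\|_1}\Pr[\mathcal M(x')\in O]$ for all datasets $x,x'$ and output sets $O$.

We use sequential composition, post-processing and the Laplace mechanism [8]. We also use the exponential mechanism [9]. Given a finite set $G$ and a loss of sensitivity 1, it has cost $\epsilon$ and, with probability $1-\beta$, returns an element whose loss is within $(2/\epsilon)\ln(|G|/\beta)$ of the minimum.

A *$\gamma$-net* of $K\subseteq\mathbb R^n$ is a set whose closed $\ell_\infty$ balls of radius $\gamma$ cover $K$.

## 3 Queries and Ties

### 3.1 Accuracy and Cost

Let $c_{(k)}$ be the $k$-th largest count. Following [1], an answer is *$\alpha$-accurate* under these conditions.

- **WCQ.** It is a vector $y$ with $\|y-Wx\|_\infty\le\alpha$.
- **ICQ with threshold $c$.** It is a set containing every predicate with count above $c+\alpha$ and none with count below $c-\alpha$.
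- **TCQ.** It is a set of exactly $k$ predicates that meets the ICQ condition for $c=c_{(k)}$.

A mechanism is *$(\alpha,\beta)$-accurate* if on every dataset its answer is $\alpha$-accurate with probability at least $1-\beta$. APEx bounds the two kinds of mistake separately, which changes $\beta$ by a factor of at most two.

**Definition 3.1 (Optimal Costs).** $\epsilon_{\rm WCQ}(W,\alpha,\beta)$ is the infimum of the costs of $(\alpha,\beta)$-accurate WCQ mechanisms. We define $\epsilon_{\rm ICQ}$ and $\epsilon_{\rm TCQ}$ in the same way, and then take the supremum over $c$ or $k$.

### 3.2 Ties

For a matrix $A$ with $n$ rows, let
$$v(A)=\min_{u\ne0}\frac{\|A^{\top}u\|_\infty}{\|u\|_1}.$$
Comparing support functions shows that $v(A)$ is the largest $v$ with $[-v,v]^n\subseteq\{Az:\|z\|_1\le1\}$. It is positive exactly when the rows are independent. It does not decrease when rows are deleted or columns are added, and it is at most 1 for a 0/1 matrix.

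**Definition 3.2 (Tie).** A pair $(S,T)$ of nonempty row and column sets is a *tie* if some $x\ge0$ with support exactly $T$ gives all rows of $S$ the same count. Define
$$\kappa(W)=\max_S\,|S|\,v(W_S),\qquad \tau(W)=\max_{\text{ties }(S,T)}|S|\,v(W_{S,T}).$$

Deleting rows preserves a tie. Hence $\tau$ is the largest value of $\kappa$ on a tie, and $1\le\tau\le\kappa\le L$.

**Example 3.3.** In a prefix workload the predicates are nested. Two nested rows of a tie agree on $T$, so $\tau=1$. For all marginals of a fixed order over binary attributes, the uniform dataset ties the whole workload, so $\tau=\kappa$.

## 4 Accuracy Translator

### 4.1 Translation for ICQ and WCQ

Like multi-poking, Algorithm 1 examines the data with increasing precision. After each round it sets aside the decided predicates. The remaining counts are then nearly tied, so they can be refined at a cost governed by $\tau$.

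> **Algorithm 1: ICQ-TIE$(W,c,\alpha,\beta,x)$**
>
> 1. Set $m_0=\lceil\log_2L\rceil$ and $I=[L]$. Use the Laplace mechanism to get $y$ within $2^{m_0-1}\alpha$ of $Wx$, with failure probability $\beta/2$.
> 2. For $m=m_0,\dots,1$, with $\Delta=2^m\alpha$:
>    - Remove from $I$ each $j$ with $|y_j-c|>\Delta/2$, and freeze $y_j$.
>    - Set $y_I\leftarrow\text{REFINE}(I,c\mathbf 1,\Delta,2^{-m-1}\beta,\tau)$.
> 3. Return $\{j:y_j>c\}$.

> **Algorithm 2: REFINE$(I,y^0,\Delta,\beta,\lambda)$**
>
> 1. Let $X=\{x'\in\mathbb R^N_{\ge0}:\|W_Ix'-y^0\|_\infty\le\Delta\}$. If $I$ or $X$ is empty, return $y^0$.
> 2. Set $J=\lceil\log_2 8L\rceil$, $\gamma=\Delta/(8J)$, $R_t=L\Delta/2^t$, and $\epsilon=C\lambda\log^7L\,\log(1/\beta)/\Delta$.
> 3. Let $G_1$ be a smallest $\gamma$-net of $[-\Delta,\Delta]^I$. For $t\ge2$, let $G_t$ be a smallest $\gamma$-net of
> $$Z_t=\{W_I(x'-x''):x',x''\in X,\ \|x'-x''\|_1\le R_{t-1}\}.$$
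> 4. For $t=1,\dots,J$, choose $g\in G_t$ by the exponential mechanism at cost $\epsilon/J$, and set $y^t=y^{t-1}+g$. The loss of $g$ is the $\ell_1$ distance from $x$ to
> $$\{x'\in X:\|W_Ix'-y^{t-1}-g\|_\infty\le t\gamma\},$$
> capped at $L\Delta$.
> 5. Return $y^J$.

For WCQ, we keep $I=[L]$, call REFINE with center $y^0=y$ and $\lambda=\kappa$, and return $y$.

**Theorem 4.1 (Ties Determine the Cost).** For every workload $W$, every $\alpha\ge L$ and every $\beta\le1/4$,
$$\frac{\tau(W)}{8\alpha}\le\epsilon_{\rm ICQ}(W,\alpha,\beta)\le\frac{C\,\tau(W)\log^7L\,\log(1/\beta)}{\alpha}.$$
The same bounds hold for $\epsilon_{\rm WCQ}$ with $\kappa$ in place of $\tau$. The upper bounds hold for all $\alpha>0$.

The proof is in Appendix A.2. The condition $\alpha\ge L$ is used only to round datasets to integers. The WCQ statement is a variant of the known geometric characterizations, and we include it as the yardstick.

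### 4.2 Translation for TCQ

**Theorem 4.2.** For every $W$, $\alpha>0$ and $\beta\le1/4$,
$$\epsilon_{\rm TCQ}(W,\alpha,\beta)\le2\,\epsilon_{\rm ICQ}(W,\alpha/8,\beta/3)+C\log(1/\beta)/\alpha,$$
$$\epsilon_{\rm ICQ}(W,\alpha,\beta)\le\epsilon_{\rm TCQ}(W,\alpha/4,\beta/2)+C\log(L/\beta)/\alpha.$$

The proof is in Appendix A.3. Our results on ICQ therefore apply to TCQ as well, up to an additive logarithmic term.

## 5 A Limit on the Saving

**Theorem 5.1.** Every workload satisfies $\kappa\le\sqrt{\pi L\ln 2N}$ and
$$\kappa\le C\,\tau^{3/4}L^{1/4}\sqrt{\ln 2N}\,\log^{5/2}L.$$
Whatever the domain size, $\kappa=\tilde O(\tau^{5/4}L^{1/4})$ and $\kappa/\tau=\tilde O(L^{1/3})$.

The proof, in Appendix A.4, fixes a well-conditioned dataset and groups the predicates by their counts on it. If all ties are cheap, then a group made of a few ties is close to having low rank. A partial coloring then perturbs the dataset so as to tie a quarter of the group exactly. This sustains an induction, which covers half of the hardest sub-workload by few ties.

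## 6 Case Study: Workloads Without Hard Ties

Fix integers $d\ge0$ and $r\ge1$. Put $M=2^d$ and $L=N=M^2r$, and take a complete binary tree of depth $d$.

**Attributes.** A *labeling* $h$ assigns a bit $h(u)$ to each non-root node $u$. Let $h[u]$ be the string of bits on the path from the root to $u$. Strings of equal length are compared lexicographically. Give each cell $i$ an independent uniformly random labeling $f_i$. Each of the $M$ leaves $\theta$ now defines an attribute, whose value on cell $i$ is $f_i[\theta]$.

**Predicates.** There is one predicate for each leaf $\theta$, string $\zeta\in\{0,1\}^d$ and index $j\in[r]$. Independently for each, draw $q$ uniformly from $[0,1]$, and draw $g_{\theta,\zeta,j}\in\{0,1\}^N$ with independent Bernoulli$(q)$ entries. The predicate accepts cell $i$ if
$$f_i[\theta]<\zeta,\qquad\text{or}\qquad f_i[\theta]=\zeta\ \text{ and }\ g_{\theta,\zeta,j}(i)=1.$$

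For $r=1$ this is a union of $\sqrt L$ prefix workloads. Counting releases all of their cumulative histograms, whereas an iceberg query locates one quantile in each. These quantiles must fit together into a single labeling, and no labeling agrees much with many of the $f_i$.

**Theorem 6.1 (Separation).** With probability $1-o(1)$ as $L\to\infty$, the workload has the following properties.

1. $\tau(W)\le Cr^{1/3}\log^3L$.
2. For all $\alpha>0$, $\ \epsilon_{\rm WCQ}(W,\alpha,1/10)=\Omega(\min\{1,(Lr)^{1/4}/\alpha\})$. This bound also holds under $(\epsilon,\epsilon/20)$-differential privacy.
3. If $r=1$, a polynomial-time mechanism answers every ICQ with $(\alpha,\beta)$-accuracy at cost $C\log^8L\,\log(L/\beta)/\alpha$.

The proof is in Appendix A.5.

## 7 The Exact Trade-off

Fix $\alpha=L$ and $\beta=1/10$. A sequence of workloads with $L\to\infty$ and $N\le L^{O(1)}$ has *exponents* $(a,b)$ if $\alpha\epsilon_{\rm ICQ}=L^{a+o(1)}$ and $\alpha\epsilon_{\rm WCQ}=L^{b+o(1)}$. By Theorem 4.1, any larger $\alpha$ gives the same exponents.

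**Theorem 7.1.** Exponents $(a,b)$ are achievable if and only if
$$0\le a\le b\le\min\left\{\tfrac12,\ \tfrac14+\tfrac34a\right\}.$$

*Proof.* Necessity follows from Theorems 4.1 and 5.1 and $1\le\tau\le\kappa$.

For sufficiency, a histogram has exponents $(0,0)$, so assume $b>0$. Let $P\to\infty$ and $a'=\min\{a,2b/3\}$. We use two blocks.

The first is the workload of Section 6 with $r=\Theta(P^{3a'})$ and $M=\Theta(P^{2b-3a'})$. It has $\Theta(P^{4b-3a'})$ rows, and $0<4b-3a'\le1$. Theorems 4.1, 5.1 and 6.1 give $\tau\le P^{a'+o(1)}$ and $\kappa=P^{b+o(1)}$.

The second is a Sylvester–Hadamard matrix of order $n=\Theta(P^{2a})$, $n\ge2$, with its constant row deleted and $-1$ replaced by $0$. Its row sums are equal, so $\tau=\kappa$. Orthogonality gives $\|A^\top u\|_\infty\ge\|u\|_2/2$, so $\kappa\ge\sqrt{n-1}/2$. By Theorem 5.1, $\tau=\kappa=P^{a+o(1)}$.

Place the blocks on disjoint cells, and pad with zero rows to reach $L=\Theta(P)$. For either query type, the cost is at least that of each block. It is at most the sum of their costs at failure probability $\beta/2$. The exponents are therefore $(a,b)$. ∎

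## 8 Conclusions

A HAVING clause saves more than a polylogarithmic factor at all thresholds exactly when the hard parts of the workload cannot be tied. On polynomial-size domains, the largest saving is $L^{1/4}$ up to logarithmic factors.

Several questions remain. For unrestricted domains, we place the exponent of the largest saving only between $1/4$ and $1/3$. Algorithm 2 is not efficient, and we characterize the worst threshold rather than each threshold. Our separation is asymptotic and uses random workloads, so it does not predict savings at the workload sizes tested in [1].

## A Theorems and Proofs

### A.1 Tools

A set $K\subseteq\mathbb R^n$ *$\gamma$-shatters* $S\subseteq[n]$ if there are levels $(\ell_j)_{j\in S}$ such that, for every $\sigma\in\{\pm1\}^S$, some $y\in K$ has $\sigma_j(y_j-\ell_j)\ge\gamma$ for all $j\in S$. We use four published results.

**Fact 1 ([10], Lemma 3.5; see also [11], Theorem 4.4).** There is an absolute constant $\eta\in(0,1/2]$ with the following property. Let $K\subseteq[-B,B]^n$ and $0<\gamma\le B$, and let $m$ be the largest size of a set that $K$ $\eta\gamma$-shatters. Then $K$ has a $\gamma$-net $G$ with $\ln|G|\le Cm\log^2(2nB/\gamma)$.

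**Fact 2 ([12], with the tolerance sent to zero by compactness).** Let $u_i\in\mathbb R^n$ and $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le n/16$. Then some $\xi\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle u_i,\xi\rangle|\le\lambda_i\|u_i\|_2$ for all $i$.

**Fact 3 ([13]).** If $a_1,\dots,a_N$ span $\mathbb R^n$, there is a probability vector $p$ such that $\Sigma=\sum_ip_ia_ia_i^\top$ is invertible and $a_i^\top\Sigma^{-1}a_i\le n$ for all $i$. By Carathéodory's theorem, $p$ can have at most $2n^2$ nonzero entries.

**Fact 4 (Relative VC bound; [14], Theorem 5.1).** Suppose a family of sets has at most $\Pi$ traces on any $2r$ points. Draw $r$ i.i.d. points. With probability $1-\delta$, every set $F$ in the family contains at most $2r\Pr(F)+C\ln(4\Pi/\delta)$ of them.

We also need two bounds on $v$.

**Lemma A.1.** Let $A$ have columns $a_1,\dots,a_N$.

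(a) If $\{Az:\|z\|_1\le R\}$ $\gamma$-shatters $S$, then $v(A_S)\ge\gamma/R$.

(b) If $Q\succ0$ and $a_i^\top Qa_i\le1$ for all $i$, then $v(A)\sum_j\sqrt{Q_{jj}}\le\sqrt{\pi\ln2N}$.

*Proof.* (a) Given $u$, let $z,z'$ realize its sign pattern and the opposite pattern. Then
$$2\gamma\|u\|_1\le u^\top A_S(z-z')\le2R\|A_S^\top u\|_\infty.$$

(b) For $u\sim\mathcal N(0,Q)$, we have $\mathbb E\|u\|_1=\sqrt{2/\pi}\sum_j\sqrt{Q_{jj}}$ and $\mathbb E\|A^\top u\|_\infty\le\sqrt{2\ln2N}$. ∎

### A.2 Ties Determine the Cost (Theorem 4.1)

**Lower bound.** Let $(S,T)$ attain $\tau$. Put $n=|S|$ and $v=\tau/n$. For each $\sigma\in\{\pm1\}^S$, some $z$ supported on $T$ has $W_Sz=2\alpha\sigma$ and $\|z\|_1\le2\alpha/v$. A basic optimal solution has at most $n\le\alpha$ nonzero entries. Rounding it gives an integer vector $z_\sigma$ with
$$\|z_\sigma\|_1\le3\alpha/v,\qquad \sigma_jw_jz_\sigma\ge3\alpha/2\quad(j\in S).$$

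The equations defining a tie are rational, so the tie has an integer witness $\bar x$. Scale it until every $\bar x+z_\sigma$ is nonnegative, and let $c$ be its common count on $S$. The $2^n$ datasets $\bar x+z_\sigma$ have pairwise disjoint sets of accurate answers. Comparing each with $\bar x$ gives
$$1\ge2^n\cdot\tfrac34\,e^{-3\alpha\epsilon/v}.$$
Thus $\epsilon\ge nv\ln(3/2)/(3\alpha)\ge\tau/(8\alpha)$. For WCQ, use the set $S$ attaining $\kappa$ and any $\bar x$ with sufficiently large entries.

**Upper bound.** The key step is a bound on the nets.

**Lemma A.2.** In REFINE, suppose that $\lambda=\kappa$, or that $y^0=c\mathbf 1$ and $\lambda=\tau$. Then $\ln|G_t|\le C\lambda(R_t/\Delta)\log^6L$ for every $t$.

*Proof.* For $t=1$, a grid gives $\ln|G_1|\le L\ln(8J+1)$, and $R_1/\Delta=L/2$.

Let $t\ge2$, $R=R_{t-1}=2R_t$ and $\gamma_1=\eta\gamma$. Suppose $Z_t\subseteq[-2\Delta,2\Delta]^I$ $\gamma_1$-shatters a nonempty set $S$. By Fact 1, it suffices to show that $|S|\le C\lambda(R/\Delta)\log^4L$.

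Let $T$ be the union of the supports of the points of $X$. Lemma A.1(a) gives
$$v(W_{S,T})\ge\gamma_1/R.\tag{1}$$
Hence $|S|\le\kappa R/\gamma_1$, which settles the first case.

In the second case, we find a tie inside $S$. Let $K=W_SX$. The $2^{|S|}$ shattering points lie in $K-K$ and are pairwise at least $2\gamma_1$ apart. The differences of a $(\gamma_1/3)$-net of $K$ form a $(2\gamma_1/3)$-net of $K-K$. So every such net of $K$ has at least $2^{|S|/2}$ points.

Apply Fact 1 to $K-c\mathbf 1$. It shows that $K$ $\gamma_2$-shatters $\Omega(|S|/\log^2L)$ coordinates, where $\gamma_2=\eta\gamma_1/3$. Their levels lie in $[c-\Delta,c+\Delta]$, and $\Delta/\gamma_2=O(\log L)$. By pigeonhole, a subset $S'$ of size $\Omega(|S|/\log^3L)$ has all its levels within $\gamma_2/2$ of one number $c'$. For every $u\in\mathbb R^{S'}$, therefore,
$$\sup_{x'\in X}\langle u,W_{S'}x'-c'\mathbf 1\rangle\ge\gamma_2\|u\|_1/2.$$
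So $c'\mathbf 1$ is an interior point of the convex set $W_{S'}X$.

By convexity, some $x^\circ\in X$ has support $T$. For small $\delta>0$, some $x'\in X$ then satisfies $W_{S'}(\delta x^\circ+(1-\delta)x')=c'\mathbf 1$. Thus $(S',T)$ is a tie. By (1), $|S'|\le\tau R/\gamma_1$, which gives the required bound on $|S|$. ∎

*Privacy of REFINE.* The nets do not depend on $x$, and each loss has sensitivity 1. So REFINE has cost $\epsilon$ on all inputs.

*Accuracy of REFINE.* Suppose $x\in X$. We maintain a point $x^t\in X$ with
$$\|x-x^t\|_1\le R_t,\qquad\|W_Ix^t-y^t\|_\infty\le t\gamma.$$
At each step, some $g$ has loss zero. For $t=1$, take $g$ within $\gamma$ of $W_Ix-y^0$. For $t\ge2$, take $g$ within $\gamma$ of $W_I(x-x^{t-1})\in Z_t$.

With probability $1-\beta/J$, the selected loss is then at most $(2J/\epsilon)\ln(J|G_t|/\beta)$. By Lemma A.2 and $R_t\ge\Delta/16$, this is at most $R_t$ when the constant in $\epsilon$ is large enough. Since $R_t$ is below the cap, $x^t$ exists. With probability $1-\beta$, the final error is at most $R_J+J\gamma\le\Delta/4$.

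*The outer loop.* Round $m$ begins with estimates on $I$ that are accurate to $\Delta/2$. Each removed predicate is therefore classified correctly, and each remaining count is within $\Delta$ of $c$. So $x\in X$, and REFINE achieves error $\Delta/4$, as the next round requires. The last error is $\alpha/2$. The WCQ variant has the same invariant.

The failure probabilities sum to at most $\beta$. The Laplace step costs $O(\log(L/\beta)/\alpha)$, and the rounds cost at most
$$\sum_{m\ge1}\frac{C\lambda\log^7L\,(m+\log(1/\beta))}{2^m\alpha}=O\!\left(\frac{\lambda\log^7L\,\log(1/\beta)}{\alpha}\right).\qquad∎$$

### A.3 Equivalence of ICQ and TCQ (Theorem 4.2)

**TCQ from ICQ.** The statistic $c_{(k)}$ has sensitivity 1. Use the Laplace mechanism to get $\tilde c$ within $\alpha/4$ of it, with failure probability $\beta/3$. Ask two ICQs with accuracy $\alpha/8$ and thresholds $\tilde c\pm\alpha/2$, and call the answers $P_\pm$.

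When all three steps succeed, $P_+$ contains every predicate with count above $c_{(k)}+\alpha$, and only predicates with count above $c_{(k)}$. Also, $P_-$ contains every predicate with count at least $c_{(k)}$, and none with count below $c_{(k)}-\alpha$. So $P_+\subseteq P_-$ and $|P_+|<k\le|P_-|$. Any $k$-set between them is accurate.

**ICQ from TCQ.** Set $c_{(0)}=\infty$ and $c_{(L+1)}=-\infty$. Over $k\in\{0,\dots,L\}$, the loss $\max\{0,\,c-c_{(k)},\,c_{(k+1)}-c\}$ has sensitivity 1 and minimum 0. At cost $C\log(L/\beta)/\alpha$, the exponential mechanism finds $k$ with loss at most $\alpha/2$, with failure probability $\beta/2$. If $k=0$, return $\emptyset$. Otherwise return a top-$k$ answer of accuracy $\alpha/4$.

Every returned predicate has count at least $c_{(k)}-\alpha/4\ge c-\alpha$. If the answer consists of the first $k$ predicates in sorted order, the omitted counts are at most $c_{(k+1)}\le c+\alpha/2$. Otherwise it includes a count of at most $c_{(k+1)}$, so $c_{(k)}\le c_{(k+1)}+\alpha/4$. The omitted counts are then at most $c_{(k)}+\alpha/4\le c+\alpha$. ∎

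### A.4 The Limit (Theorem 5.1)

Lemma A.1(b), applied to $W_S$ with $Q$ equal to the identity divided by $|S|$, gives $\kappa\le\sqrt{\pi L\ln2N}$. For the main inequality, set $\mu=C\tau\log^2L$ with $C$ large.

**Lemma A.3.** Suppose a row set $I$ is partitioned into $t$ sets, each forming a tie with the same $T$. Then there is a subspace $E\subseteq\mathbb R^I$ of dimension at most $|I|/200$ such that every column of $W_{I,T}$ is within Euclidean distance $\mu\sqrt t$ of $E$.

*Proof.* By taking direct sums, we may assume $t=1$. Suppose no such subspace exists, and let $m=\lfloor|I|/200\rfloor+1$. Greedily choose $m$ columns, each at distance more than $\mu$ from the span of its predecessors. Their Gram determinant exceeds $\mu^{2m}$.

By Cauchy–Binet and $\binom{|I|}{m}\le(200e)^m$, some $m\times m$ submatrix $A$ has $\delta:=|\det A|^{1/m}\ge\mu/\sqrt{200e}$. As $A$ is a nonsingular 0/1 matrix, $1\le\delta\le m$.

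Put $R=2m/\delta$. The set $\{Az:\|z\|_1\le R\}\subseteq[-R,R]^m$ has volume $(2\delta R)^m/m!\ge4^m$. So its 1-nets have at least $2^m$ points. By Fact 1, it $\eta$-shatters $\Omega(m/\log^2L)$ rows, and these rows form a tie with $T$. Lemma A.1(a) gives $\tau=\Omega(m/(R\log^2L))=\Omega(\mu/\log^2L)$. This contradicts the choice of $\mu$. ∎

**Step 1: a well-conditioned dataset.** Let $S$ attain $\kappa$, and put $n=|S|$ and $\ell=\ln2N$. Apply Fact 3 to the columns of $W_S$ to obtain $p$ and $\Sigma$. Let $T$ be the support of $p$, so $|T|\le2L^2$. Lemma A.1(b) with $Q=\Sigma^{-1}/n$ gives
$$\frac1n\sum_j\sqrt{(\Sigma^{-1})_{jj}}\le\frac{\sqrt{\pi n\ell}}{\kappa}.$$
By Markov's inequality, a set $S_0$ of at least $n/2$ rows has
$$(\Sigma^{-1})_{jj}\le1/s,\qquad s:=\frac{\kappa^2}{4\pi n\ell}.$$

For $I\subseteq S_0$, the principal submatrix $\Sigma_I$ satisfies $\Sigma_I^{-1}\preceq(\Sigma^{-1})_I$. So $\operatorname{tr}\Sigma_I^{-1}\le|I|/s$. Hence the span $H_I$ of the eigenvectors of $\Sigma_I$ with eigenvalue at least $s/200$ has codimension at most $|I|/200$.

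**Step 2: making ties.** Put $y_j=w_jp\in[0,1]$. Call a row set *tied* if it forms a tie with $T$. Let $t_0=2+\log_{4/3}L$ and $\rho=s/(C\mu\log L)$ with $C$ large.

**Claim.** If $I\subseteq S_0$ is nonempty and, for some $c$, $|y_j-c|\le\rho$ for all $j\in I$, then $I$ has a tied subset of size at least $|I|/4$.

We use induction on $|I|$. Singletons are tied. For larger $I$, set one row aside and apply the induction hypothesis repeatedly to the rest. This partitions $I$ into at most $t_0$ tied sets. By Lemma A.3, each column of $W_{I,T}$ can be written as $a_i=e_i+e_i'$, where $\|e_i\|_2\le\mu\sqrt{t_0}$, $e'_i\in E$ and $\dim E\le|I|/200$.

For $\xi\in[-1,1]^I$, define $b_j=\xi_j(c-y_j)$. Require that $b\in H_I$ and $\Sigma_I^{-1}b\perp E$. These are at most $|I|/100$ homogeneous linear equations in $\xi$. When they hold,
$$\langle a_i,\Sigma_I^{-1}b\rangle=\langle\Sigma_I^{-1}P_{H_I}e_i,\ b\rangle,$$
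where $P_{H_I}$ is the orthogonal projection. The right side is a linear functional of $\xi$ with norm at most $200\rho\mu\sqrt{t_0}/s$.

Apply Fact 2 with threshold 0 for the equations and threshold $4\sqrt{\ln(32|T|)}$ for these $|T|$ functionals. Its hypothesis holds because $|I|/100+1/32\le|I|/16$. By the choice of $\rho$, the resulting $\xi$ has $|\langle a_i,\Sigma_I^{-1}b\rangle|\le1/2$ for all $i\in T$. After negating $\xi$ if necessary, at least $|I|/4$ of its coordinates equal $1$.

Set $x_i=p_i(1+\langle a_i,\Sigma_I^{-1}b\rangle)$ on $T$, and $x_i=0$ elsewhere. Then $x\ge0$ has support $T$, and $W_Ix=y_I+b$. Every row with $\xi_j=1$ has count exactly $c$. This proves the claim.

**Step 3: covering by ties.** Divide $[0,1]$ into intervals of length $\rho$. The claim partitions $S_0$ into $t\le t_0(1+1/\rho)$ tied sets. Take the subspace $E$ that Lemma A.3 gives for $S_0$, and let $U=E^\perp\cap H_{S_0}$. Then $\dim U\ge n/3$. With $a_i$ now denoting the columns of $W_{S_0,T}$,
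$$\frac n3\cdot\frac s{200}\le\operatorname{tr}(P_U\Sigma_{S_0}P_U)=\sum_{i\in T}p_i\|P_Ua_i\|_2^2\le\mu^2t.$$
Substituting $s$ and $\rho$ gives
$$\frac{\kappa^2}{\ell}\le C\mu^2\log L\left(1+\frac{\mu n\ell\log L}{\kappa^2}\right).$$
So $\kappa\le C\sqrt{\ell\log L}\,(\mu+\mu^{3/4}n^{1/4})$. Since $\tau\le L$ and $n\le L$, the main inequality follows.

**Arbitrary domains.** Merging equal columns changes neither $\kappa$ nor $\tau$. Suppose the columns realize all $2^{|S|}$ patterns on $S$. Taking one column per pattern, with equal weights, gives a tie with $v\ge1/2$. Hence $|S|\le2\tau$, and the Sauer–Shelah lemma gives $N\le(L+1)^{2\tau}$.

The two inequalities become $\kappa=\tilde O(\sqrt{\tau L})$ and $\kappa=\tilde O(\tau^{5/4}L^{1/4})$. Use the first when $\tau\ge L^{1/3}$ and the second otherwise to get $\kappa/\tau=\tilde O(L^{1/3})$. ∎

### A.5 The Separation (Theorem 6.1)

For a labeling $h$, define the agreement matrix by $B_h(u,i)=\mathbf 1[f_i[u]=h[u]]$. Its root row is all ones. Considering the first disagreement along a path gives
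$$\mathbf 1[f_i[u]<h[u]]=\sum_{u'}\big(B_h(\operatorname{parent}(u'),i)-B_h(u',i)\big),\tag{2}$$
where $u'$ ranges over the non-root nodes on the path to $u$, including $u$, with $h(u')=1$.

**Lemma A.4.** With probability $1-o(1)$, every $B_h$ is a sum $B'+B''$ of 0/1 matrices, where $B'$ has at most $D$ ones per column, $B''$ has at most $D$ ones per row, and $D=O(\log^3L)$. The split is computable in polynomial time.

*Proof.* Fix $h$. The column sums of $B_h$ are independent. Each is the total size, to depth $d$, of a branching process with Binomial$(2,1/2)$ offspring. Let $\psi_m$ be the log moment generating function of the size to depth $m$, evaluated at $\lambda=(d+1)^{-2}$. Then $\psi_0=\lambda$, and
$$\psi_{m+1}=\lambda+2\ln\frac{1+e^{\psi_m}}2\le\lambda+\psi_m+\psi_m^2/4.$$
By induction, $\psi_m\le2(m+1)\lambda\le2$ for $m\le d$. A fixed submatrix with $a$ rows and $b$ columns therefore has more than $K(a+b)$ ones with probability at most $e^{2b-\lambda K(a+b)}$.

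This submatrix depends on at most $da$ bits of $h$. The rows, the columns and these bits can be chosen in at most $(2L^2)^aL^b$ ways. With $K=C\log^3L$, a union bound shows that, with probability $1-o(1)$, every $a\times b$ submatrix of every $B_h$ has at most $K(a+b)$ ones.

So each submatrix has a row or column with at most $D=2K$ ones. Delete such rows and columns one at a time. Assign the remaining ones of a deleted column to $B'$, and those of a deleted row to $B''$. ∎

**Lemma A.5.** Let $t=\lceil100r^{2/3}\rceil$. With probability $1-o(1)$, the following holds for every $(\theta,\zeta)$ and every $x\ge0$ with at least $t$ nonzero entries. No value is taken by more than $Cr^{2/3}\log L$ of the numbers $\langle g_{\theta,\zeta,j},x\rangle$, $j\in[r]$.

*Proof.* Call $x'$ *flat* if it has between $t/2$ and $2t$ nonzero entries, each at least 1. A *slab* is a set $\{g:|\langle g,x'\rangle-c'|\le2\sqrt t\}$ with $x'$ flat.

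On the support of $x'$, our random vector $g$ has a uniformly distributed number of ones, in uniformly random positions. It is thus a uniform member of a uniformly random maximal chain of subsets. Along a chain, $\langle g,x'\rangle$ rises by at least 1 per step. So a slab has probability at most $(4\sqrt t+1)/(t/2)$.

A slab is the intersection of two halfspaces in at most $2t$ coordinates. Hence slabs have $L^{O(t)}$ traces on $2r$ points. Apply Fact 4 with $\delta=L^{-2}$ to each $(\theta,\zeta)$. With probability $1-o(1)$, for every such pair, each slab contains
$$O(r/\sqrt t+t\log L)=O(r^{2/3}\log L)$$
of its $r$ vectors.

Now suppose $m$ of these vectors have the same inner product with $x$. Scale $x$ so that $\sum_i\min\{1,x_i\}=t$, and let $c'$ be the common value. Round each entry below 1 to 0 or 1, independently and without bias, to get $x'$.

The support size of $x'$ has mean $t$ and variance at most $t$. So $x'$ is flat with probability at least $1-4/t>1/2$. Each of the $m$ inner products has variance at most $t$, and so moves by more than $2\sqrt t$ with probability at most $1/4$. With probability at least $1/2$, at least $m/2$ of them stay within $2\sqrt t$ of $c'$. Some slab therefore contains at least $m/2$ of the vectors. ∎

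**Proof of part 1.** Let $(S,T)$ be a tie with witness $x$ and common count $c$. We may assume that $A=W_{S,T}$ has independent rows, so $0<c\le\|x\|_1$.

For a node $u$, let $h[u]$ be the least string $\zeta$ for which the cells with $f_i[u]\le\zeta$ have total weight at least $c$. Truncation of strings is monotone, so $h[\operatorname{parent}(u)]$ is a prefix of $h[u]$. These strings therefore come from a single labeling $h$.

Fix a leaf $\theta$, and call $\{i:f_i[\theta]=h[\theta]\}$ its *box*. Consider the rows $(\theta,\zeta,j)$ in $S$.

- None has $\zeta<h[\theta]$, because its count would be below $c$.
- A row with $\zeta>h[\theta]$ contains $\{i:f_i[\theta]\le h[\theta]\}$, which has weight at least $c$. It therefore equals this set on $T$. By independence, there is at most one such row.
- If $m$ rows have $\zeta=h[\theta]$, they agree outside the box. By independence, the box contains at least $m-1$ cells of $T$. Either $m\le t$, or Lemma A.5 applies to $x$ restricted to the box.

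Each leaf thus contributes at most $m_1=O(r^{2/3}\log L)$ rows. On $T$, each is the sum of $\mathbf 1[f_i[\theta]<h[\theta]]$ and a 0/1 vector supported on the box. Write $A=A_1+A_2$ accordingly.

Let $\|A\|_{\rm fac}$ be the factorization norm, also called $\gamma_2$. It is the minimum, over $A=PF$, of the largest Euclidean row norm of $P$ times the largest Euclidean column norm of $F$. It satisfies the triangle inequality.

Lemma A.4 gives $\|B_h\|_{\rm fac}\le2\sqrt D$, so (2) gives $\|A_1\|_{\rm fac}\le4d\sqrt D$. Split the ones of $A_2$ according to whether the entry $(\theta,i)$ belongs to $B'$ or $B''$. The first part has at most $Dm_1$ ones per column, and the second at most $D$ per row. Thus
$$\Gamma:=\|A\|_{\rm fac}\le4d\sqrt D+\sqrt{Dm_1}+\sqrt D=O(r^{1/3}\log^{5/2}L).$$

Take $A=PF$ with the rows of $P$ of norm at most $\Gamma$ and the columns of $F$ of norm at most 1. The matrix $Q=(PP^\top)^{-1}$ satisfies the hypothesis of Lemma A.1(b), and $Q_{jj}\ge\Gamma^{-2}$. Therefore $|S|\,v(A)\le\Gamma\sqrt{\pi\ln2N}=O(r^{1/3}\log^3L)$. ∎

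**Proof of part 2.** Use only the first $n=\lfloor L/200\rfloor$ cells. Since $n/M=\Omega(\sqrt L)$, a Chernoff bound shows that, with probability $1-o(1)$, each set $\{i\le n:f_i[\theta]=\zeta\}$ has at most $2n/M$ cells. Fix such labelings.

Let $z\in\{0,\pm1\}^n$ have at least $n/10$ nonzero entries. For each $\theta$, at least $M/40$ values of $\zeta$ have at least $n/(20M)$ of these entries in their set. This accounts for at least $L/40$ independent rows.

Each such row $w$ has $q\in[1/4,3/4]$ with probability $1/2$. Given such a $q$, the Berry–Esseen theorem shows that $|wz|>\Lambda$ with probability at least $1/2$. Here $\Lambda$ is a small constant times $\sqrt{n/M}$, so $\Lambda=\Theta((Lr)^{1/4})$. Since $3^n(3/4)^{L/40}=o(1)$, with probability $1-o(1)$ every such $z$ has $\|Wz\|_\infty>\Lambda$.

Let $s=\lceil2\alpha/\Lambda\rceil$, and let $x=s\omega$ with $\omega$ uniform in $\{0,1\}^n$. Decode a WCQ answer to any $\omega'$ for which that answer is $\alpha$-accurate. If the answer is accurate for $x$, then $\|W(\omega-\omega')\|_\infty\le\Lambda$, so fewer than $n/10$ bits are wrong. Some bit is therefore decoded with error probability at most $1/5$.

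If $s\epsilon\le1$, group privacy for $(\epsilon,\epsilon/20)$-differential privacy forces that error probability to be at least $(1-e/20)/(1+e)>1/5$. Hence $\epsilon>1/s$. ∎

**Proof of part 3.** The mechanism builds a labeling $h$, initially zero, in $d$ rounds. In round $m$, for each node $u$ of depth $m$, it estimates the number of records with $f_i[u]\le h[u]$. It changes $h(u)$ to 1 if the estimate is below $c$.

One final round estimates the predicates $(\theta,h[\theta],1)$ and compares them with $c$. Any other predicate $(\theta,\zeta,1)$ is returned exactly when $\zeta>h[\theta]$.

Suppose all estimates have error at most $\alpha$. After $h(u)$ is fixed, two statements hold:

- Unless $h[u]$ is all zeros, at most $c+\alpha$ records have $f_i[u]<h[u]$.
- Unless $h[u]$ is all ones, at least $c-\alpha$ records have $f_i[u]\le h[u]$.

At each node, one statement is inherited from the parent and the other follows from the estimate. At the leaves, they imply that the answer is $\alpha$-accurate.

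To form the estimates in a round, split the current $B_h$ as in Lemma A.4, and release $B'x$ and $x$ with Laplace noise. In the final round, also release for each leaf the count of $g_{\theta,h[\theta],1}$ restricted to row $\theta$ of $B'$. The sensitivity is at most $2D+1$. So noise of scale $(d+1)(2D+1)/\epsilon$ gives total cost $\epsilon$.

By (2), every required count is a signed sum of $O((d+1)D)$ of the released quantities. With probability $1-\beta$, all errors are therefore $O((d+1)^2D^2\log(L/\beta)/\epsilon)$. The stated $\epsilon$ makes this at most $\alpha$. ∎

## B Related Work

**Accuracy-aware privacy.** Ligett et al. [15] and the multi-poking mechanism of APEx reduce noise gradually and stop early on favorable data. MIDE [16] and ProBE [17] develop threshold queries for decision support. These works design particular mechanisms. We study the least cost over all mechanisms, and our savings hold on every dataset.

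**Optimal counting.** Hardt and Talwar [5], Bhaskara et al. [6], Nikolov, Talwar and Zhang [7], and Edmonds, Nikolov and Ullman [18] characterize the error of counting for each workload. Our packing and determinant arguments follow this line. Nikolov and Tang [19] show that, for large datasets and approximate privacy, online and adaptive access change the cost only polylogarithmically. Theorem 6.1 shows that thresholding the output can change it exponentially. We know of no earlier characterization of ICQ or TCQ for every workload, and no earlier polynomial separation that holds at all thresholds.

**Selection and relative error.** The sparse vector technique [2] pays for each predicate above the threshold. The bounds for top-$k$ selection in [3] grow polynomially with $k$ and are tight when a record may satisfy any subset of the predicates. Under approximate privacy, PREM [4] implies an iceberg cost of about $c/\alpha^2$, which is small only when $c$ is comparable to $\alpha$. Our bounds depend on neither $c$ nor the size of the answer.

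**Borrowed techniques.** The distinction between shattering at one level and at many levels, and the pigeonhole step between them, are due to Alon et al. [10]. The loss in REFINE is a distance-to-consistency score, as in the inverse sensitivity mechanism [20]. Splitting a degenerate matrix into row-sparse and column-sparse parts is a standard way to bound $\gamma_2$; see [21]. Lemma A.5 combines threshold sampling with the chain argument of Erdős and Lubell. Part 2 of Theorem 6.1 is a reconstruction attack in the style of Dinur and Nissim [22].
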